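# Proving Backward Error Bounds, Forward

Claude

*Autonomous unpublished manuscript*

### A Short Soundness Proof for the Published Rules of eggshel

**Abstract.** A floating-point program is backward stable if each result it computes is exact for slightly perturbed data. Zielinski and Hsu's tool eggshel certifies this property by searching for a derivation in a system of inference rules. Their soundness proof interprets derivations in a category of lenses, with a separate backward map and bound for each construction. We give a shorter proof that follows the exact program forward. First, we read a context as a set of scalings, so that the lens conditions become one inclusion between sets of functions. Second, we prove this inclusion for all eleven published rules using one calculation about homogeneous functions. Third, we extend the argument to operations at other positions in a context. As in the original proof, rounding errors are parameters of the lens, and we fix at zero an index left implicit in one rule. Neither convention can simply be dropped. Backward error bounds for machine arithmetic follow in the absence of underflow and overflow.

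## 1 Introduction

Backward error analysis accounts for the rounding errors of a program by moving them onto its inputs [6]. Such arguments are hard to automate, because backward stability is not preserved by composition and because two uses of one variable may call for different perturbations.

Kellison et al. [7] addressed composition with *backward error lenses*. Zielinski and Hsu [12] extended that approach to many programs that reuse variables. Their tool **eggshel** derives judgments $\mathcal R(\Gamma_1,E,\Gamma_2)$, and their soundness theorem [12, Theorem 6.1] says that each derivable judgment yields a morphism in a category **Shel**. The proof is an induction whose cases appeal to a library of lenses. Each lens has its own backward map, which must satisfy both an equation and a norm bound.

In this paper, we prove the theorem without that library. We keep the induction but change its invariant to

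$$\langle\Gamma_2\rangle\circ\tilde f\ \subseteq\ f\circ\langle\Gamma_1\rangle ,$$

where $f$ is the exact program, $\tilde f$ is the rounded program, and $\langle\Gamma\rangle$ is the set of scalings that $\Gamma$ permits. The primitive operations are homogeneous, so the right-hand side can be computed exactly by moving an interval of scalings forward through the operation.

***Contribution 1: Contexts as Scalings.*** In Section 3, we show that this inclusion is equivalent to the existence of a lens. The induction therefore never defines, composes, or estimates a backward map.

***Contribution 2: Soundness from Homogeneity.*** In Section 4, we prove soundness for the eleven rules printed in [12], for arbitrary source and target contexts and with the original constants. Six of the nine axioms, including all those that round, are instances of one lemma. The other three only select coordinates. We treat rounding errors as parameters and give index zero to the base moved by the rule Assoc (Section 2.4).

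***Contribution 3: Further Rules.*** The implementation has additional rules, which [12] describes as instances of its lenses but does not list. In Section 5, we prove soundness for general families of such rules. We have not checked the source code of the tool.

## 2 Background

This section gives the definitions needed to state the theorem. They come from [12], with lighter notation.

### 2.1 Floating-Point Error

Fix a precision and a rounding mode with unit roundoff $u$, and put $\varepsilon=u/(1-u)$. In Olver's model [11], an operation that neither underflows nor overflows returns its exact result multiplied by $e^\delta$ for some $|\delta|\le\varepsilon$.

Expressions are built from variables using $\mathbf{add}$, $\mathbf{mul}$, and $\mathbf{sqrt}$. As in [12], the exact meaning of $\mathbf{sqrt}$ is $x\mapsto\sqrt{|x|}$. For a tuple $E$ of expressions, $[\![E]\!]_{\rm re}$ is the exact function and $\mathrm{fl}_E(x)$ is the machine result at $x$.

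We call $E$ *$(p_1,\dots,p_n)$-backward stable* if every floating-point input $x$ that causes no underflow or overflow has shifts $|s_l|\le p_l\varepsilon$ with

$$[\![E]\!]_{\rm re}(x_1e^{s_1},\dots,x_ne^{s_n})=\mathrm{fl}_E(x).$$

### 2.2 Contexts and Lenses

A *base* $[x]_p$ is a list $x$ of variables with a bound $p\ge0$. A *tree*

$$[x_0]_{p_0}\star\big([x_1]^{i_1}_{p_1}\otimes\dots\otimes[x_m]^{i_m}_{p_m}\big)$$

has one *root* base and $m\ge0$ *dependent* bases, each with an *index* $i_l\ge0$. Indices are integers in [12], but we allow real values. A tree with $m=0$ is written as its root. A *context* is a list of trees joined by $\otimes$, with all variables distinct.

A context $\Gamma$ denotes the following object $[\![\Gamma]\!]$ of **Shel**. A *value* assigns a real number to each variable, and a *shift* assigns a real number to each base. Shifts act on each tree by

$$(x_0,\dots,x_m)*(s_0,\dots,s_m)=\big(x_0e^{s_0},\ x_1e^{i_1s_0+s_1},\ \dots,\ x_me^{i_ms_0+s_m}\big).\tag{1}$$

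A shift is *admissible* if, at each base with bound $p$, its absolute value is at most $p\varepsilon$.

**Definition 2.1 (Lens [12, Definition 4.3]).** *Let $f,\tilde f$ map values of $\Gamma_1$ to values of $\Gamma_2$, and let $b$ map shifts of $\Gamma_2$ to shifts of $\Gamma_1$. The triple $(f,\tilde f,b)$ is a morphism, or lens, $[\![\Gamma_1]\!]\to[\![\Gamma_2]\!]$ if, for every admissible $t$, the shift $b(t)$ is admissible and*

$$f(x*b(t))=\tilde f(x)*t\qquad\text{for all }x.$$

The original definition lets $\tilde f$ be partial. Our maps will be total, and a lens remains a lens when $\tilde f$ is restricted.

### 2.3 The Rules

The relation $\mathcal R(\Gamma_1,E,\Gamma_2)$ is generated by the eleven rules of [12, Figure 2]. Two have premises.

- **Trans.** From $\mathcal R(\Gamma_1,E_1,\Gamma_2)$ and $\mathcal R(\Gamma_2,E_2,\Gamma_3)$, infer $\mathcal R(\Gamma_1,E_2[E_1/\mathrm{Var}(\Gamma_2)],\Gamma_3)$.
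- **Cong.** From $\mathcal R(\Gamma_2,E,\Gamma_3)$, infer $\mathcal R(\Gamma_1\otimes\Gamma_2,(\mathrm{id},E),\Gamma_1\otimes\Gamma_3)$.

The other nine are axioms. In the table, $B$ is a base, $D$ is a list of dependents, $v_1,v_2$ are single variables, and $y$ is a list of variables of the appropriate length.

| Axiom | Source | Program | Target |
|---|---|---|---|
| $\pi_2$ | $B\star[v]^i_q$ | $v$ | $[v]_q$ |
| Assoc | $(B\star D)\otimes[v]_q$ | $\mathrm{id}$ | $B\star(D\otimes[v]^0_q)$ |
| Share | $[v]_q\otimes[w]_q$ | $(v,w)$ | $[y]_q$ |
| $\Delta$ | $[v]_q$ | $(v,v)$ | $[y]_q$ |
| Add | $[v_1,v_2]_{q+1}$ | $\mathbf{add}\ v_1\ v_2$ | $[y]_q$ |
| Mul | $[v_1,v_2]_{(q+1)/2}$ | $\mathbf{mul}\ v_1\ v_2$ | $[y]_q$ |
| Sqrt | $[v_1]_{2q+2}$ | $\mathbf{sqrt}\ v_1$ | $[y]_q$ |
| Add-$\star$ | $B\star[v_1,v_2]^i_{q+1}$ | $(\mathrm{id}_B;\ \mathbf{add}\ v_1\ v_2)$ | $B\star[y]^i_q$ |
| DMul | $[v_1]_r\otimes[v_2]_{q+1}$ | $(v_1;\ \mathbf{mul}\ v_1\ v_2)$ | $[v_1]_r\star[y]^1_q$ |

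### 2.4 Two Conventions

The backward maps of [12] mention the rounding errors. For instance, square root has $b(t)=2t+2\delta$. Thus $\delta$ is a parameter of the lens, and we make this explicit. A *labeling* of a derivation chooses some $\delta\in[-\varepsilon,\varepsilon]$ for each use of the last five axioms. The operation introduced there carries this label, as do all copies of it made by substitution. The function $[\![E]\!]_{\rm fp}$ evaluates $E$, multiplying the result of each operation by its factor $e^\delta$.

Roots in [12] also carry an index, which has no semantic effect and which we omit. When Assoc turns a root into a dependent, we take that index to be zero.

Appendix A shows that the theorem fails if either convention is dropped.

## 3 Contexts as Sets of Scalings

We now replace the two lens conditions by one inclusion. We identify a positive number with the map that multiplies a vector by it. Composition and the product $\times$ of maps extend elementwise to sets of maps.

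### 3.1 Scalings

Let $I_p=[e^{-p\varepsilon},e^{p\varepsilon}]$. Taking logarithms gives the only two numerical facts we need:

$$\{\mu^k:\mu\in I_p\}=I_{kp}\ \text{ if }k>0,\qquad\qquad e^\delta I_q\subseteq I_p\ \text{ if }q\varepsilon+|\delta|\le p\varepsilon.\tag{2}$$

**Definition 3.1 (Scalings).** *The set $\langle\Gamma\rangle$ consists of the maps $x\mapsto x*s$, where $s$ is an admissible shift of $\Gamma$.*

By (1), we have $\langle\Gamma\otimes\Gamma'\rangle=\langle\Gamma\rangle\times\langle\Gamma'\rangle$, and the scalings of a tree are

$$\bigcup_{\lambda\in I_{p_0}}\{\lambda\}\times\lambda^{i_1}I_{p_1}\times\dots\times\lambda^{i_m}I_{p_m}.\tag{3}$$

In particular, a dependent of index zero factors out of the union:

$$\langle B\star(D\otimes[v]^0_q)\rangle=\langle B\star D\rangle\times I_q.\tag{4}$$

### 3.2 Coverings

**Definition 3.2 (Covering).** *A pair $(f,\tilde f)$ is a covering from $\Gamma_1$ to $\Gamma_2$ if*

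$$\langle\Gamma_2\rangle\circ\tilde f\subseteq f\circ\langle\Gamma_1\rangle .$$

**Lemma 3.3.** *A pair $(f,\tilde f)$ extends to a lens $[\![\Gamma_1]\!]\to[\![\Gamma_2]\!]$ if and only if it is a covering.*

*Proof.* The inclusion says that every admissible $t$ has an admissible $s$ such that $\tilde f(x)*t=f(x*s)$ for all $x$. Given a lens, take $s=b(t)$. Given a covering, let $b(t)$ be such an $s$ when $t$ is admissible, and $0$ otherwise. ∎

Because the inclusion compares functions, the same $s$ serves every input $x$.

## 4 Soundness

One lemma handles all of the arithmetic. Informally, a function of degree $k$ turns an input allowance $p$ into an output allowance $kp$, and rounding uses up at most one unit of it.

**Lemma 4.1 (Homogeneity).** *Let $a\ge0$ and $k>0$, and suppose that $g(\lambda w,\mu v)=\lambda^a\mu^kg(w,v)$ for all $\lambda,\mu>0$. If $q\varepsilon+|\delta|\le kp\varepsilon$, then*

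$$f(w,v)=(w,\ g(w,v)),\qquad\tilde f(w,v)=(w,\ e^\delta g(w,v))$$

*form a covering from $[w]_r\star[v]^i_p$ to $[w]_r\star[y]^j_q$, where $j=a+ki$.*

*Proof.* Homogeneity gives $f\circ(\lambda\times\lambda^i\mu)=(\lambda\times\lambda^j\mu^k)\circ f$. Hence, by (2),

$$f\circ(\{\lambda\}\times\lambda^iI_p)=(\{\lambda\}\times\lambda^jI_{kp})\circ f\ \supseteq\ (\{\lambda\}\times\lambda^je^\delta I_q)\circ f=(\{\lambda\}\times\lambda^jI_q)\circ\tilde f.\tag{5}$$

Take the union over $\lambda\in I_r$. ∎

When $i=0$, equation (4) lets us write the source as $[w]_r\otimes[v]_p$. When also $a=0$ and $w$ is the empty list, the lemma gives a covering from $[v]_p$ to $[y]_q$.

**Theorem 4.2 (Soundness [12, Theorem 6.1]).** *Suppose $\mathcal R(\Gamma_1,E,\Gamma_2)$ is derived by the rules of Section 2.3. For every labeling of the derivation, there is a morphism $(f,\tilde f,b):[\![\Gamma_1]\!]\to[\![\Gamma_2]\!]$ in **Shel** with $f=[\![E]\!]_{\rm re}$ and $\tilde f=[\![E]\!]_{\rm fp}$.*

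*Proof.* By Lemma 3.3, it suffices to show that $(f,\tilde f)$ is a covering. We use induction on the derivation.

**Case (Trans).** Substitution denotes composition in both semantics. The two induction hypotheses give

$$\langle\Gamma_3\rangle\circ\tilde f_2\circ\tilde f_1\ \subseteq\ f_2\circ\langle\Gamma_2\rangle\circ\tilde f_1\ \subseteq\ f_2\circ f_1\circ\langle\Gamma_1\rangle.$$

**Case (Cong).** Take the product of $\langle\Gamma_1\rangle$ with both sides of the inclusion for the premise.

**Cases ($\pi_2$, Assoc, Share).** Here $f=\tilde f$ only selects coordinates, so it suffices that each target scaling is the restriction of a source scaling. For $\pi_2$, take $\lambda=1$ in (3). For Assoc, use (4). For Share, take the two factors in $I_q\times I_q$ equal.

**Remaining cases.** Apply Lemma 4.1 with the following data.

| Axiom | $w$ | $g$ | $a$ | $k$ | Indices | $p$ |
|---|---|---|---|---|---|---|
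| $\Delta$ | empty | $(v,v)$ | $0$ | $1$ | $0\to0$ | $q$ |
| Add | empty | $v_1+v_2$ | $0$ | $1$ | $0\to0$ | $q+1$ |
| Mul | empty | $v_1v_2$ | $0$ | $2$ | $0\to0$ | $(q+1)/2$ |
| Sqrt | empty | $\sqrt{\lvert v_1\rvert}$ | $0$ | $1/2$ | $0\to0$ | $2q+2$ |
| Add-$\star$ | variables of $B$ | $v_1+v_2$ | $0$ | $1$ | $i\to i$ | $q+1$ |
| DMul | $v_1$ | $v_1v_2$ | $1$ | $1$ | $0\to1$ | $q+1$ |

In the first row, $kp=q$ and $\delta=0$. In the other rows, $kp=q+1$ and $|\delta|\le\varepsilon$. ∎

The guarantee for machine arithmetic follows by choosing the labels.

**Corollary 4.3.** *Suppose $\mathcal R(\Gamma_1,E,\Gamma_2)$ is derived by the rules of Section 2.3, and $E$ runs without underflow or overflow on the floating-point input $x$. Then every admissible shift $t$ of $\Gamma_2$ has an admissible shift $s$ of $\Gamma_1$ with*

$$[\![E]\!]_{\rm re}(x*s)=\mathrm{fl}_E(x)*t.$$

*In particular, if $\Gamma_1=[x_1]_{p_1}\otimes\dots\otimes[x_n]_{p_n}$ with each $x_l$ a single variable, then $E$ is $(p_1,\dots,p_n)$-backward stable.*

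*Proof.* Label each operation of $E$ with the error it commits in the run on $x$. This is consistent, since copies of one operation have identical argument expressions and so return identical results. Operations discarded during the derivation get the label $0$. Then $[\![E]\!]_{\rm fp}(x)=\mathrm{fl}_E(x)$, and we take $s=b(t)$ from Theorem 4.2. For the last claim, put $t=0$. ∎

**Example 4.4.** Consider the Euclidean norm $\sqrt{x_1^2+x_2^2}$, the motivating example of [12]. Start with the input scalings $I_2\times I_2$ and move forward. Squaring gives $I_4\times I_4$, and rounding leaves $I_3\times I_3$. This set contains the common scalings $I_3$, which pass through the sum, and rounding leaves $I_2$. The square root gives $I_1$, which absorbs the last rounding. So the program is $(2,2)$-backward stable.

## 5 Further Rules

The proof of the main theorem is complete. We now show that the same method applies at other positions in a context.

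Below, $g$ is either one rounded operation, with cost $c=1$, or a copying map, with cost $c=0$. It is assumed homogeneous with degrees $a,k$ as in Lemma 4.1. This covers every function in the last table, and also subtraction if that is added to the syntax.

**Theorem 5.1.** *Theorem 4.2 and Corollary 4.3 remain true when the following transformations are added as axioms.*

1. *(Rearranging.) Permute or discard trees or dependents. Detach a dependent of index zero. Discard a root, making its dependents into separate trees.*
2. *(Merging.) Merge two roots with equal bounds, keeping all their dependents. Merge two dependents of one root that have equal bounds and indices. Merge a dependent of index one into its root, keeping the bound of the root.*
3. *(Changing an index.) Under a root with bound $r$, replace $[v]^i_p$ by $[v]^j_q$, where $p\ge q+|j-i|r$.*
4. *(Computing in a dependent.) Under a root $[w]_r$, replace $[v]^i_p$ by a base $[y]^{a+ki}_q$ holding $g(w,v)$, where $kp\ge q+c$.*
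5. *(Computing in a root.) Replace a root $[v]_p$ by a base $[y]_q$ holding $g(v)$, where $kp\ge q+c$. At the same time, replace each dependent $[z]^i_{p'}$ by $[z]^{i/k}_{q'}$, where $p'\ge q'+ci/k$.*

*Proof.* We need only show that each new axiom gives a covering.

In items 1–3, the program selects and reorders coordinates, so we extend each target scaling to a source scaling. In item 1, give every discarded base the shift $0$, and use (4) for detaching. In item 2, give merged bases equal shifts, except that a dependent merged into its root gets the shift $0$. In item 3, equation (2) gives $\lambda^{j-i}I_q\subseteq I_p$ for $\lambda\in I_r$, so $\lambda^jI_q\subseteq\lambda^iI_p$.

For item 4, take the product of (5) with the sets $\lambda^{i_l}I_{p_l}$ of the other dependents, and then take the union over $\lambda$.

For item 5, let $\nu\in I_q$ scale the target root, and put $\lambda=(\nu e^\delta)^{1/k}$, where $|\delta|\le c\varepsilon$. By (2), $\lambda\in I_p$. Moreover $g(\lambda v)=\nu e^\delta g(v)$, and each dependent satisfies

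$$\nu^{i/k}I_{q'}=\lambda^ie^{-i\delta/k}I_{q'}\subseteq\lambda^iI_{p'}.\qquad∎$$

On contexts, item 3 gives the push lens of [12, Lemma 4.14]. Items 3 and 2 together give the general share lens [12, Lemma 4.18]. Item 4 includes the general form of DMul [12, Example 4.13].

## 6 Related Work

***Backward Error Lenses.*** The theorem, the rules, and the use of shifts to describe correlated errors are due to Zielinski and Hsu [12], who build on Bean [7]. Theirs is the only earlier proof of the theorem that we know. For the published rules, it draws on eleven lens constructions from [12, Section 4]: identity, composition, tensor product, projection, sharing, duplication, and five arithmetic lenses. Our proof keeps the induction on derivations, and our Trans and Cong cases are their composition laws with the witnesses suppressed. The saving is that Lemma 4.1 replaces six separate lenses, while the structural lenses reduce to inspection of (3). Their categorical development also treats general group actions, which the soundness theorem does not need.

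***Under-Approximate Reasoning.*** Requiring a set of outputs to lie inside the image of a set of inputs is the idea behind reverse Hoare logic [4] and incorrectness logic [10]. It also underlies inner approximation in interval analysis [9]. Definition 3.2 applies this idea to sets of functions.

***Scaling Invariance.*** Describing a program by how it commutes with scalings is familiar from dimensional analysis, and in particular from Kennedy's semantics for units of measure [8]. The facts in (2) are the usual power and product rules for Olver's relative precision [11].

***Compositional Error Analysis.*** Bornemann [2] and Beltrán, Noferini, and Vannieuwenhoven [1] study when stability survives composition. Carson, Ma, and Shao [3] give a modular framework for rounding error analysis, and FloatLib [5] provides compositional error analysis in Lean.

## 7 Conclusion and Future Directions

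Soundness of the published eggshel rules follows from one inclusion between sets of functions. Composition and products preserve it, and homogeneity supplies it for every arithmetic axiom. We mention two possible continuations.

***Checking the Implementation.*** Each axiom in Theorem 5.1 has simple side conditions on bounds and indices. A small independent checker could test the rules of the tool against them.

***Operations That Are Not Homogeneous.*** Lemma 4.1 does not apply to functions such as the logarithm, where the required input shift depends on the input itself. A pointwise version of Definition 3.2 may suit such operations.

## A Why the Two Conventions Are Needed

***The Backward Map Must Depend on the Rounding Errors.*** Take Sqrt with $q=0$, and suppose one map $b$ served the machine square root at every floating-point input. At $x=1$, the lens equation gives $e^{b(0)/2}=1$, so $b(0)=0$. At $x=2$, it then says that the machine returns $\sqrt2$ exactly. This is impossible, since floating-point numbers are rational. So one must either fix the errors, as in Theorem 4.2, or let the input shift depend on the run, as in Corollary 4.3.

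***Assoc Cannot Keep an Arbitrary Index.*** Suppose Assoc could take $[w]_1\otimes[v]_0$ to $[w]_1\star[v]^1_0$. The program is the identity. The source scalings are $I_1\times\{1\}$, while the target scalings are the pairs $(\lambda,\lambda)$ with $\lambda\in I_1$. The second set is not contained in the first, so by Lemma 3.3 no lens exists. The failure already occurs at the floating-point input $(1,1)$.
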